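# The Best Possible Contraction Factor For Policy Iteration With Lookahead In Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an MDP with discount factor $\alpha$, policy iteration with $H$-step lookahead multiplies the error by at most $\alpha^H$ per iteration. For zero-sum Markov games, Winnicki and Srikant obtained the factor $2\alpha^{H-1}/(1-\alpha)$ by updating both players with minimax lookahead and evaluating the resulting pair of policies. We determine how far this can be improved when minimax lookahead is replaced by an arbitrary rule that sees $H$ steps ahead and knows a bound on the current error. The best possible factor is exactly $\min\{1,2\alpha^H\}$. Policy iteration can therefore be made to contract if and only if $\alpha^H<1/2$. The lower bound holds in deterministic turn-based games. It is matched in all simultaneous-move games by a search that keeps backed-up values inside a window. With $m$-step rollouts, the necessary depth is $\Theta(\min\{m,1/(1-\alpha)\})$. We also prove lower bounds for rules that are given no error bound, and we extend the algorithm to linear function approximation.

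## 1. Introduction

Many game-playing algorithms alternate between a tree search, which improves the policies of both players, and self-play, which evaluates them. The underlying planning method is policy iteration for discounted zero-sum Markov games (Shapley 1953).

Policy iteration has two classical extensions to games. The algorithm of Hoffman and Karp (1966) converges, but each of its iterations solves an MDP. The naive algorithm of Pollatschek and Avi-Itzhak (1969) only evaluates a pair of policies, but it can cycle (van der Wal 1978). Winnicki and Srikant (2023) repaired the naive algorithm by searching $H$ steps ahead. They proved that the error shrinks in every iteration once $H$ exceeds roughly $\frac{1}{1-\alpha}\ln\frac{2}{1-\alpha}$.

The cost of a tree search can be exponential in its depth, so it matters whether this depth is needed. A sharper analysis of minimax lookahead would not settle the question, because the same tree can be used in many other ways. One can average over depths, take small steps, regularize, or let one player move more slowly than the other. We study all such rules at once.

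### 1.1. Main Contributions

**A Lower Bound For Every Improvement Rule.** No rule of depth $H$, followed by evaluation of the resulting pair, guarantees a factor below $\min\{1,2\alpha^H\}$. The rule may use mixed actions, the current policies, the names of the states, the exact current error and unlimited computation (Theorem 2).

**A Matching Algorithm.** With $m$-step rollouts, windowed policy iteration has factor $\alpha^H(2-\alpha^{m-1})$ (Theorem 1). Whenever this is below one, it is optimal for $m=\infty$ and for every $m$ such that $H$ divides $m-1$. The optimal factor in MDPs is $\alpha^H$, so under exact evaluation the second player costs exactly a factor of two.

**Rules Without An Error Bound.** The algorithm stores one extra number, a bound on its error. Without it, contraction requires $\alpha^H<1/3$ (Theorem 3). If such a rule uses pure actions and $\alpha^H>1/2$, it fails even to converge (Theorem 4).

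**Function Approximation.** The condition $\alpha^H<1/2$ remains sufficient under least-squares evaluation with long enough rollouts (Theorem 5).

## 2. Related Works

**Policy iteration for games.** The closest work is Winnicki and Srikant (2023), whose iteration and error criterion we adopt. Condon (1993) gave counterexamples to several natural algorithms. Bertsekas (2021) obtained convergence by storing additional functions. Badger et al. (2025) obtained it by testing the Bellman residual of each evaluated pair and reverting to value iteration when the test fails. Both methods change how the evaluation is used, whereas we change only the improvement step. We know of no earlier lower bound for games that covers all improvement rules of a given depth.

**Lookahead in MDPs.** The factor $\alpha^H$ for one player is due to Efroni et al. (2018). Efroni et al. (2019) treat finite rollouts.

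**Anchored value iteration.** Halpern's iteration reduces the worst-case Bellman residual faster than value iteration (Lee and Ryu 2023, Zurek and Chen 2025, Bravo et al. 2026). Theorem 4.2 of Zurek and Chen bounds the residual after $t>E=\lfloor 1/(1-\alpha)\rfloor-1$ steps by $8(1-\alpha)\alpha^{t-E}$ times the initial error. Using their iteration as the search would already remove the logarithm from the depth. For exact evaluation, the guarantees compare as follows.

| Improvement rule | Factor | Depth needed at $\alpha=0.99$ |
|---|---|---|
| Minimax lookahead (Winnicki and Srikant) | $2\alpha^{H-1}/(1-\alpha)$ | 529 |
| Anchored search (deduced from Zurek and Chen) | $16\alpha^{H-E}$ | 375 |
| Best possible rule (this paper) | $\min\{1,2\alpha^H\}$ | 69 |

**Techniques.** Jin et al. (2024) observed that truncating the steps of value iteration by a median does not harm its worst-case rate. Our windows are a version of that idea. Stopping partway between the old policy and a greedy one comes from conservative policy iteration (Kakade and Langford 2002). Our treatment of state names is in the spirit of the Ramsey argument of Naor and Stockmeyer (1995) for local distributed algorithms.

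## 3. Model

A game has a finite set of states $\mathcal S$, named by natural numbers, and a discount factor $\alpha\in(0,1)$. At state $s$, the maximizer chooses $u$ from a finite set $\mathcal U(s)$ while the minimizer chooses $v$ from a finite set $\mathcal V(s)$. The minimizer pays $g(s,u,v)\in[0,1]$, and the next state has law $P(\cdot\mid s,u,v)$.

A *pair* $\pi=(\mu,\nu)$ consists of a stationary mixed policy for each player. Its expected discounted payoff is $J^\pi\in\mathbb R^{\mathcal S}$, and its transition matrix is $P_\pi$. The value of the game is $J^*$.

A game is *turn-based* if at most one player has a choice at each state. It is *deterministic* if all transition probabilities are 0 or 1. A state is *forced* if neither player has a choice there.

## 4. Preliminaries

All norms are maximum norms. Inequalities, medians and the addition of scalars to vectors are understood componentwise. For $W\in\mathbb R^{\mathcal S}$, let
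$$A_{W,s}(u,v)=g(s,u,v)+\alpha\sum_{s'}P(s'\mid s,u,v)W(s').$$
Let $T_\pi W(s)=\mu(s)^\top A_{W,s}\nu(s)$, and let $TW(s)$ be the value of the matrix game $A_{W,s}$. The operators $T_\pi$ and $T$ are monotone $\alpha$-contractions with fixed points $J^\pi$ and $J^*$ (Shapley 1953).

We allow rollout lengths $1\le m\le\infty$, with $T_\pi^\infty W=J^\pi$ and $\alpha^\infty=0$. Since $T_\pi$ is affine,
$$T_\pi^mW-T_\pi W=\sum_{t=1}^{m-1}(\alpha P_\pi)^t\,(T_\pi W-W).\tag{1}$$

A pair $(\mu,\nu)$ is *greedy* for $W$ if it is a saddle point of every $A_{W,s}$. Each of its policies then guarantees $J^*$ against every opponent, up to
$$\frac{2\alpha}{1-\alpha}\|W-J^*\|.\tag{2}$$
This is the standard bound of Singh and Yee (1994). It holds for $\mu$ because $\min_{\nu'}T_{\mu,\nu'}$ is an $\alpha$-contraction that agrees with $T$ at $W$, and likewise for $\nu$.

Throughout the paper, we write
$$\beta=\alpha^H.$$

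### 4.1. Motivation

Given an estimate $V$, the algorithm of Winnicki and Srikant (2023) computes $W=T^{H-1}V$, takes a pair $\pi'$ that is greedy for $W$, and moves to
$$V'=T_{\pi'}^mW.\tag{3}$$
The proof of their Theorem 1 shows that
$$\|V'-J^*\|\le\alpha^{H-1}\Big(1+\frac{(1+\alpha^m)(1+\alpha)}{1-\alpha}\Big)\|V-J^*\|.\tag{4}$$

We keep (3), and we allow $W$ and $\pi'$ to be computed in any way from the same search trees. Let $\pi$ be the current pair. The *depth-$h$ view* of a state $s$ consists of:

- the names and $V$-values of all states reachable from $s$ in at most $h$ steps;
- the action sets, rewards, transition probabilities and current policies at all states reachable from $s$ in at most $h-1$ steps.

**Definition 1.** A *depth-$H$ rule* receives a number $\epsilon\ge\|V-J^*\|$. It returns $W(s)$ as a function of $\epsilon$ and the depth-$(H-1)$ view of $s$. It returns $\pi'(s)$ as a function of $\epsilon$ and the depth-$H$ view of $s$. Both functions are arbitrary and may depend on $\alpha$, $H$ and $m$.

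**Definition 2.** The *optimal factor* $\rho^*(\alpha,H,m)$ is the infimum of the numbers $\rho$ for which some depth-$H$ rule guarantees $\|V'-J^*\|\le\rho\epsilon$ for every game, every input $V=J^\pi$ and every $\epsilon\ge\|V-J^*\|$.

The rule $\pi'=\pi$, $W=V$ shows that $\rho^*\le1$. Restricting the input to values of pairs makes a lower bound stronger. For $m=\infty$, these are the only inputs that occur after the first iteration.

## 5. The Optimal Contraction Factor For Markov Games

By (1), the rollout moves away from the result of the search by a discounted sum of the residuals $T_{\pi'}W-W$. This sum produces the factor $1/(1-\alpha)$ in (4). Algorithm 1 makes the residual smaller by a factor of order $1-\alpha$, without slowing the worst-case progress of the search.

**Algorithm 1: Windowed Policy Iteration**

**Input:** $V_0,\epsilon_0,m,H$. For $k=0,1,\ldots$:

1. Set $W_0=V_k$. For $h=1,\ldots,H$, let $w_h=(1-\alpha^h)\epsilon_k$ and
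$$W_h=\operatorname{med}\big(V_k-w_h,\ TW_{h-1},\ V_k+w_h\big).$$
2. Choose any pair $\pi_{k+1}$ with $T_{\pi_{k+1}}W_{H-1}=W_H$.
3. Set $V_{k+1}=T_{\pi_{k+1}}^mW_{H-1}$ and $\epsilon_{k+1}=\alpha^H(2-\alpha^{m-1})\epsilon_k$.

Step 1 solves $H$ matrix games per state, as minimax lookahead does. In Step 2, a saddle point of $A_{W_{H-1},s}$ works wherever the last window is inactive. Elsewhere, we move along the segment from the saddle point toward a smallest or largest entry until the payoff equals $W_H(s)$. This requires solving one scalar quadratic equation.

### 5.1. Main Result

**Assumption 1.** $\|V_0-J^*\|\le\epsilon_0$, and some pair $\pi_0$ satisfies $\|T_{\pi_0}V_0-V_0\|\le(1-\alpha)\epsilon_0$.

The assumption holds for any $V_0$ with the computable choice $\epsilon_0=\|TV_0-V_0\|/(1-\alpha)$. It also holds for $V_0=J^{\pi_0}$ with any valid error bound $\epsilon_0$.

**Theorem 1.** *Under Assumption 1, Step 2 of Algorithm 1 is always feasible, and*
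$$\|V_k-J^*\|\le\big(\alpha^H(2-\alpha^{m-1})\big)^k\epsilon_0.$$

**Theorem 2.** *Let $j=\lfloor(m-1)/H\rfloor$, with $\beta^j=0$ if $m=\infty$. Fix any depth-$H$ rule, any $\epsilon\in(0,1/2]$ and any*
$$\rho<\min\{1,\ \beta(2-\beta^j)\}.$$
*There are a finite deterministic turn-based game and a pure pair $\pi$ with $\|J^\pi-J^*\|=\epsilon$ such that the rule, given $V=J^\pi$ and $\epsilon$, yields $\|V'-J^*\|>\rho\epsilon$.*

Let $H^*(\alpha,m)$ be the least depth with $\rho^*<1$, and let $h_0=\ln2/\ln(1/\alpha)$.

**Corollary 1.** *If $m=\infty$ or $H$ divides $m-1$, then*
$$\rho^*(\alpha,H,m)=\min\{1,\ \alpha^H(2-\alpha^{m-1})\}.$$
*In particular, $H^*(\alpha,\infty)=\lfloor h_0\rfloor+1$. For every $m$,*
$$\tfrac12\min\{m-1,h_0\}<H^*(\alpha,m)\le\min\{m-1,h_0\}+1.$$

The proofs are in Appendices A and B.

**Remark 1 (Implications Of Theorems 1 And 2).**

- A search as deep as the rollout is long gives convergence for every discount factor. In contrast, (4) requires a depth that grows with $1/(1-\alpha)$ even when $m$ is fixed.
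- The bound (4) improves as $m$ grows. The optimal factor gets worse along $m=1,H+1,2H+1,\ldots$, rising from $\alpha^H$ to $\min\{1,2\alpha^H\}$.
- Step 1 produces a greedy pair for $W_{H-1}$. By (2) and Appendix A, each of its policies is within $2\beta\epsilon_k/(1-\alpha)$ of optimal. Equilibrium policies are thus obtained at the same geometric rate.

**Remark 2 (Scope Of The Lower Bound).** Like (4), Theorem 2 concerns progress in a single iteration. It does not exclude algorithms whose error first rises and later falls, such as the Hoffman–Karp algorithm with its inner iterations counted separately. Theorem 4 rules out convergence itself for a smaller class of rules.

**Proof Idea.** We describe the lower bound for $m=\infty$, with rewards shifted so that $V=0$. Decision states are placed $H$ steps apart, so none can see the choices available at the next one.

At an *up* state, the maximizer may collect $(1-\beta)\epsilon$ through any of many actions that look identical. At a *down* state, the minimizer may collect the same amount. Suppose that the rule collects $d\le(1-\beta)\epsilon$ in expectation at both kinds of state.

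Behind the least likely rewarding action of an up state, we hide a continuation worth $\epsilon$. Then $J^*=\epsilon$ at that state. Behind all its other actions we place long sequences of down states. Its new value is about
$$d-(\beta+\beta^2+\cdots)d=\frac{1-2\beta}{1-\beta}\,d\le\max\{0,1-2\beta\}\,\epsilon.$$
Smaller steps do not help, because they scale the gain and the loss equally. Favoring one player fails in the mirror image of the game. The full proof must also handle rules that coordinate different states through their names.

## 6. Rules Without An Error Bound

Minimax lookahead does not use $\epsilon$, so it applies the same map in every iteration. We call a rule that ignores $\epsilon$ *stationary*. Such rules cannot reach the threshold $1/2$.

**Theorem 3.** *Let $m=\infty$. If a stationary depth-$H$ rule guarantees $\|J^{\pi'}-J^*\|\le\rho\|J^\pi-J^*\|$ for every game and every input $V=J^\pi$, then*
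$$\rho\ge\min\Big\{1,\ \frac{2\alpha^H}{1-\alpha^H}\Big\}.$$
*In particular, $\rho<1$ requires $\alpha^H<1/3$.*

The proof is in Appendix C. For $H=1$, the bound (2) shows that the naive algorithm has factor $2\alpha/(1-\alpha)$. Hence no stationary one-step rule has a better contraction guarantee than the naive algorithm. Storing one number extends the range of contraction from $\alpha<1/3$ to $\alpha<1/2$.

In turn-based games it is customary to use pure policies. For stationary rules of this kind, the threshold $1/2$ also limits convergence.

**Theorem 4.** *Let $m=\infty$ and $\alpha^H>1/2$. Consider any stationary depth-$H$ rule that returns pure actions in turn-based games. There are a deterministic turn-based game with at most two actions per state and a pure initial pair from which the iterates do not converge to $J^*$.*

The proof is in Appendix D.

## 7. Linear Value Function Approximation

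Following Winnicki and Srikant (2023), let $\mathcal M$ be the linear map that fits features by least squares on a fixed set of states. The update becomes $V_{k+1}=\mathcal MT_{\pi_{k+1}}^mW$. Let $\delta_{FV}=\|\mathcal M\|$. Let $\delta_{app}$ be a known bound on $\|\mathcal MJ^\pi-J^\pi\|$ over the pairs that the algorithm visits.

Fitting errors can make Step 2 of Algorithm 1 infeasible. We therefore let the backed-up value leave the window when no pair can attain it, and we use a second, wider window to control the residual. Let $\underline TW(s)$ and $\overline TW(s)$ be the smallest and largest entries of $A_{W,s}$, and let $z_h=1-\alpha^h$.

**Algorithm 2: Windowed Policy Iteration With Least-Squares Evaluation**

Set $V_0=0$ and $\epsilon_0=\delta_0=1/(1-\alpha)$. For $k=0,1,\ldots$:

1. Set $c_k=\epsilon_k+2\delta_k/(1-\beta)$ and $W_0=V_k$. For $h=1,\ldots,H$, let
$$\begin{aligned}
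X_h&=\operatorname{med}(V_k-z_h\epsilon_k,\ TW_{h-1},\ V_k+z_h\epsilon_k),\\
Y_h&=\operatorname{med}(\underline TW_{h-1},\ X_h,\ \overline TW_{h-1}),\\
W_h&=\operatorname{med}(V_k-z_hc_k,\ Y_h,\ V_k+z_hc_k).
\end{aligned}$$
2. Choose $\pi_{k+1}$ with $T_{\pi_{k+1}}W_{H-1}=Y_H$, and set $V_{k+1}=\mathcal MT_{\pi_{k+1}}^mW_{H-1}$.
3. Set $\delta_{k+1}=\delta_{app}+\delta_{FV}\alpha^{m+H-1}c_k$ and $\epsilon_{k+1}=\beta(\epsilon_k+c_k)+\delta_{k+1}$.

**Theorem 5.** *If $\kappa:=2\alpha^H+5\delta_{FV}\alpha^{m+H-1}<1$, then the iterates of Algorithm 2 satisfy*
$$\|V_k-J^*\|\le\frac{5\kappa^k}{1-\alpha}+\frac{5\delta_{app}}{1-\kappa}.$$
*If $m=\infty$ and $\beta<1/2$, then*
$$\limsup_{k\to\infty}\|V_k-J^*\|\le\frac{1+\beta}{1-\beta}\cdot\frac{\delta_{app}}{1-2\beta}.$$

The proof is in Appendix E.

**Remark 3 (Implications Of Theorem 5).** The corresponding factor in Theorem 2 of Winnicki and Srikant (2023) is
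$$\frac{2\alpha^{H-1}+(1+\alpha)\delta_{FV}\alpha^{m+H-1}}{1-\alpha}.$$
Theorem 5 removes the denominator, at the price of a larger constant and knowledge of $\delta_{app}$.

The term $1/(1-2\beta)$ is unavoidable in a one-iteration guarantee against arbitrary evaluation errors of size $\delta$. By Theorem 2, any rule can be led from an error $\epsilon\le1/2$ to an error arbitrarily close to $2\beta\epsilon+\delta$, or larger. This exceeds $\epsilon$ whenever $\epsilon<\delta/(1-2\beta)$.

### 7.1. Linear Markov Games

In a linear Markov game, $A_{W,s}(u,v)=\phi(s,u,v)^\top\theta_W$ for every vector $W$. Fix a set of state-action tuples whose features span the feature space, and let $\mathcal R$ be the set of states reachable from them in one step. As Winnicki and Srikant (2023) note, $\theta_W$ is determined by the values of $W$ on $\mathcal R$.

Our windows act on each state separately, so Algorithm 1 can be run exactly on $\mathcal R$ alone. It solves $H|\mathcal R|$ matrix games per iteration, and the depth in Corollary 1 suffices.

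## 8. Conclusions

With exact evaluation, the best contraction factor available from an $H$-step search in a zero-sum Markov game is $\min\{1,2\alpha^H\}$. The depth required by Winnicki and Srikant (2023) can thus be reduced to about $\ln2/(1-\alpha)$, and no rule contracts with less.

Two questions remain open. When $H$ does not divide $m-1$, our upper and lower bounds on the factor can differ. For stationary rules, we have matched Theorem 3 only when $H=1$.

## Appendix A. Proof Of Theorem 1

We show that one iteration preserves Assumption 1. Drop the index $k$, and suppose that
$$\|V-J^*\|\le\epsilon,\qquad\|T_\pi V-V\|\le(1-\alpha)\epsilon.$$

**The windows do not slow the search.** We claim that
$$\|W_h-J^*\|\le\alpha^h\epsilon,\qquad0\le h\le H.\tag{5}$$
This holds for $h=0$. For $h\ge1$, we have $W_h\le\max\{TW_{h-1},V-w_h\}$. The first term is at most $J^*+\alpha^h\epsilon$ by induction. The second is at most $J^*+\epsilon-w_h=J^*+\alpha^h\epsilon$. The lower bound is symmetric.

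**Successive depths are close.** We claim that
$$\|W_h-W_{h-1}\|\le(1-\alpha)\alpha^{h-1}\epsilon,\qquad1\le h\le H.\tag{6}$$
For $h=1$, the right side is $w_1$, so the claim follows from the window. A median changes by at most the largest change in its three arguments. Hence, for $h\ge2$,
$$\|W_h-W_{h-1}\|\le\max\{\alpha\|W_{h-1}-W_{h-2}\|,\ w_h-w_{h-1}\}.$$
Since $w_h-w_{h-1}=(1-\alpha)\alpha^{h-1}\epsilon$, induction gives (6).

**Step 2 is feasible.** With $w_0=0$,
$$\|T_\pi W_{H-1}-V\|\le\alpha w_{H-1}+(1-\alpha)\epsilon=w_H.$$
So $T_\pi W_{H-1}(s)$ lies in the last window. The number $W_H(s)$ is the projection of $TW_{H-1}(s)$ onto that window, and therefore lies between $T_\pi W_{H-1}(s)$ and $TW_{H-1}(s)$.

Move both mixed actions linearly from $\pi(s)$ to a saddle point of $A_{W_{H-1},s}$. By continuity, the payoff equals $W_H(s)$ at some point. In particular, $W_H(s)$ lies between the extreme entries of the matrix, so the construction described after Algorithm 1 also works.

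**The rollout.** Let $\pi'$ be any pair chosen in Step 2. By (1) and (6),
$$\|V'-W_H\|\le(1-\alpha)\alpha^{H-1}\epsilon\sum_{t=1}^{m-1}\alpha^t=\beta(1-\alpha^{m-1})\epsilon.$$
Together with (5), this gives $\|V'-J^*\|\le\beta(2-\alpha^{m-1})\epsilon=:\epsilon'$. Finally,
$$\|T_{\pi'}V'-V'\|\le\alpha^m\|W_H-W_{H-1}\|\le(1-\alpha)\beta\epsilon\le(1-\alpha)\epsilon'.$$
Thus $(V',\epsilon',\pi')$ satisfies Assumption 1. ∎

## Appendix B. Proof Of Theorem 2 And Corollary 1

In Appendices B–D we use rewards in $[-1/2,1/2]$. Adding $1/2$ to every reward and $1/(2(1-\alpha))$ to every value vector restores the model of Section 3.

Fix a rule and $\epsilon\le1/2$. Suppose that $\rho<1$ and that $\|V'-J^*\|\le\rho\epsilon$ on every instance of the kind described in Theorem 2. We show that $\rho\ge\beta(2-\beta^j)$.

### B.1. The Games

All our games are deterministic. Every state has a designated action pair with reward zero, and $\pi$ selects it. Hence $V=J^\pi=0$.

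A *stop of value $y$* is a state with two actions, both returning to it, with rewards $0$ and $(1-\alpha)y$. It belongs to the maximizer if $y\ge0$ and to the minimizer otherwise. Its game value is $y$. A *corridor* is a path of $H-1$ forced states with reward zero.

Fix a finite set $\mathcal A$ of *arms*. A *frame* is a tree of distinct state names, defined recursively.

- A frame of height 0 is a single name, its root.
- A frame of height $n$ has a root $x$ and one *branch* for each $a\in\mathcal A$. The branch consists of a corridor followed by a frame of height $n-1$, whose root we call $x_a$.

The roots of the frame and of its subframes are its *nodes*. The height of a node is the height of its subframe. A node is in *generation* $t$ if it is $tH$ steps below the root.

A *type* $\tau$ specifies action sets whose product is identified with $\mathcal A$, and rewards $g_\tau(a)$. A designated arm has reward zero. We turn a frame into a game from the root down. Each node either receives a type or becomes a stop, in which case everything below it is deleted. Nodes of height 0 must be stops.

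The depth-$H$ view of a typed node $x$ shows its type, its corridors, the names $x_a$ and the values $V=0$. It does not show what the nodes $x_a$ have become. The rule's distribution $p_{x,\tau}$ over arms therefore depends only on $\tau$ and the subframe at $x$. Let
$$d(x,\tau)=\sum_ap_{x,\tau}(a)g_\tau(a).$$

Suppose that $m<\infty$. In any game with $V=0$ and $\|J^*\|\le\epsilon$ built from these parts, every state $z$ satisfies
$$\alpha^m|W(z)|\le2\epsilon.\tag{7}$$
To see this, add a path of $m$ new forced zero-reward states leading to $z$, and add an isolated stop of value $\epsilon$. The view of $z$ is unchanged, and the error is now exactly $\epsilon$. At the start of the path, $V'=\alpha^mW(z)$ and $|J^*|\le\epsilon$. The assumed guarantee gives (7).

Write $m=jH+q$ with $1\le q\le H$. Let $\omega(x,a)$ be the rule's output $W$ at the state $q$ steps from $x$ along arm $a$, when $x_a$ is a stop of value 0. It depends only on the names in that branch, and it is bounded by (7). For $m=\infty$, set $\omega=0$.

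### B.2. Removing The Effect Of Names

**Lemma 1.** *Fix finitely many types and $\eta>0$. There are numbers $d_i(\tau)\in[\min g_\tau,\max g_\tau]$ and $\omega_i$, for $i\ge1$, with the following property. For every $n$, there is a frame of height $n$ in which each node $x$ of height $i\ge1$ satisfies*
$$|d(x,\tau)-d_i(\tau)|\le\eta,\qquad|\omega(x,a)-\omega_i|\le\eta\qquad\text{for all }\tau\text{ and }a.$$

*Proof.* Partition the natural numbers into infinite pools numbered $0,1,2,\ldots$. By induction we construct infinitely many disjoint frames of height $n$ with the stated property, using pools $0,\ldots,n$. For $n=0$, take the names in pool 0.

Given the frames of height $n-1$, attach to each a corridor of new names from pool $n$, leaving infinitely many names in that pool unused. The values of $\omega$ on these branches are bounded, so infinitely many of them lie within $\eta$ of one another. Keep those branches, and call one of their values $\omega_n$.

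Divide the kept branches into groups of size $|\mathcal A|$, and give each group a new root $x$ from pool $n$. The vectors $(d(x,\tau))_\tau$ lie in a bounded finite-dimensional set, so infinitely many of them lie within $\eta$ of one another. Keep those frames, and call one of their vectors $(d_n(\tau))_\tau$. ∎

### B.3. The Lower Bound

Take $\mathcal A=\{0,\ldots,N\}$ and two types $\sigma\in\{+1,-1\}$. A node of type $+1$ belongs to the maximizer, and a node of type $-1$ belongs to the minimizer. The rewards are
$$g_\sigma(0)=0,\qquad g_\sigma(a)=\sigma(1-\beta)\epsilon\quad(a\ge1).$$
If $m=\infty$, let $j$ be an arbitrary positive integer for now.

For $n\ge j+1$, take the frame from Lemma 1 and define a game $G_n^\sigma$ as follows.

1. The root $x$ has type $\sigma$.
2. Choose $a^*\ge1$ with $p_{x,\sigma}(a^*)\le1/N$. Make $x_{a^*}$ a stop of value $\sigma\epsilon$.
3. In all other branches, give type $-\sigma$ to generations $1,\ldots,j$. Make the nodes of generation $j+1$ stops of value 0.

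Since $(1-\beta)\epsilon+\beta\epsilon=\epsilon$, induction from the stops shows that the discounted sum of absolute rewards along any play is at most $\epsilon$. The owner of the root attains $\sigma\epsilon$ through $a^*$. Hence
$$J^*(x)=\sigma\epsilon,\qquad\|V-J^*\|=\epsilon.$$

We next compute $V'(x)$. Write
$$V'(x)=d(x,\sigma)+\sum_ap_{x,\sigma}(a)C_a,$$
where $C_a$ is the expected remainder of the rollout after arm $a$, discounted to time 0. By (7), $|C_a|\le3\epsilon$.

After an arm $a\ne a^*$, the rollout collects rewards at one node of each generation $1,\ldots,j$. If $m<\infty$, it ends $q$ steps after the node of generation $j$, which has height $n-j$. By Lemma 1, $|C_a-C|\le(j+1)\eta$, where
$$C=\sum_{t=1}^j\beta^td_{n-t}(-\sigma)+\alpha^m\omega_{n-j}.$$
Also $|C_{a^*}-C|\le|C_{a^*}-C_0|+|C_0-C|\le6\epsilon+(j+1)\eta$. Therefore, in $G_n^\sigma$,
$$\Big|V'(x)-d_n(\sigma)-\sum_{t=1}^j\beta^td_{n-t}(-\sigma)-\alpha^m\omega_{n-j}\Big|\le\xi:=(j+2)\eta+\frac{6\epsilon}N.\tag{8}$$

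The assumed guarantee requires $V'(x)\ge(1-\rho)\epsilon$ in $G_n^{+1}$ and $V'(x)\le-(1-\rho)\epsilon$ in $G_n^{-1}$. Put
$$f_n=d_n(+1)-d_n(-1)\in[0,2(1-\beta)\epsilon].$$
Subtracting the two instances of (8) cancels the terminal value and gives
$$2(1-\rho)\epsilon\le f_n-\sum_{t=1}^j\beta^tf_{n-t}+2\xi\qquad\text{for all }n\ge j+1.$$

Let $\ell=\liminf_nf_n$ and $b=\sum_{t=1}^j\beta^t$. Along a subsequence with $f_n\to\ell$, each $f_{n-t}$ has lower limit at least $\ell$. Hence
$$2(1-\rho)\epsilon\le\ell(1-b)+2\xi\le2\epsilon\max\{0,(1-\beta)(1-b)\}+2\xi.$$
Now let $\eta\to0$ and $N\to\infty$. Since $\rho<1$ and $(1-\beta)(1-b)=1-\beta(2-\beta^j)$, we obtain $\rho\ge\beta(2-\beta^j)$. For $m=\infty$, let $j\to\infty$. This proves Theorem 2. ∎

### B.4. Proof Of Corollary 1

Steps 1 and 2 of Algorithm 1 form a depth-$H$ rule, and Assumption 1 holds for $V=J^\pi$. Theorem 1 and the bound $\rho^*\le1$ give $\rho^*\le\min\{1,\beta(2-\alpha^{m-1})\}$. If $m=\infty$ or $H$ divides $m-1$, then $\beta^j=\alpha^{m-1}$, and Theorem 2 gives equality.

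If $H>h_0$, then $\rho^*\le2\beta<1$. If $H=m$, then $\rho^*\le\alpha y(2-y)\le\alpha$, where $y=\alpha^{m-1}$. This proves the upper bound on $H^*$.

If $H\le\frac12\min\{m-1,h_0\}$, then $j\ge2$ and $\beta\ge2^{-1/2}$. Therefore
$$\beta(2-\beta^j)-1\ge\beta(2-\beta^2)-1=(1-\beta)(\beta^2+\beta-1)>0,$$
so $\rho^*=1$. ∎

We also verify that the factor $\beta$ is optimal in MDPs when $m=\infty$. Give the maximizer $N$ zero-reward actions that lead through corridors to stops. Give value $\epsilon$ to the stop behind the least likely action, and value 0 to the others. The new policy loses at least $(1-1/N)\beta\epsilon$ at the root.

## Appendix C. Proof Of Theorem 3

We use the frames of Appendix B. Lemma 1 applies to the stationary rule with $\omega=0$. Fix positive integers $I,j,N$, and define
$$y_i=\frac12\Big(\frac{1+\beta}{1-\beta}\Big)^{i-I},\qquad r_i=(1-\beta)y_i,\qquad0\le i\le I.$$
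Then $r_{i+1}=(1+\beta)y_i$ for $i<I$.

At a node of type $(\sigma,i)$, both players have actions $0,\ldots,N$. The reward is 0 at the designated arm $(0,0)$ and $\sigma r_i$ at every other arm. For each typed node, choose a row $u^*\ge1$ and a column $v^*\ge1$ to each of which the rule gives probability at most $1/N$. The arms in this row or column form the node's *cross*, which has probability at most $2/N$.

For $i<I$ and $n\ge j+1$, build a game on the frame of height $n$ from Lemma 1:

- The root $x$ has type $(\sigma,i)$.
- At every typed node, the children on the cross are stops of value $\sigma y_i$.
- The remaining nodes have type $(-\sigma,i+1)$ in generations $1,\ldots,j$, and are stops of value 0 in generation $j+1$.

At each typed node $s$, all entries of $A_{J^*,s}$ on the cross are equal, so $(u^*,v^*)$ is a saddle point. The value is $\sigma(r_i+\beta y_i)=\sigma y_i$ at the root. It is $\sigma(-r_{i+1}+\beta y_i)=-\sigma y_i$ at the other typed nodes. Hence $\|V-J^*\|=y_i$.

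Under $\pi'$, the play reaches a typed node of generation $t\le j$ with probability at least $1-2t/N$. It enters a cross with probability at most $2(j+1)/N$. Rewards and stop values are at most $1/2$ in absolute value, so
$$\Big|J^{\pi'}(x)-d_n(\sigma,i)-\sum_{t=1}^j\beta^td_{n-t}(-\sigma,i+1)\Big|\le\xi:=(j+1)\eta+\frac{(j+1)^2}N.$$

The guarantee requires $\sigma J^{\pi'}(x)\ge(1-\rho)y_i$. Put
$$f_{n,i}=\frac{d_n(+1,i)-d_n(-1,i)}{2r_i}\in[0,1].$$
Adding the requirements for the two signs and dividing by $2y_i$ gives
$$1-\rho\le(1-\beta)f_{n,i}-(1+\beta)\sum_{t=1}^j\beta^tf_{n-t,i+1}+\xi/y_0.$$
Because the rule ignores $\epsilon$, the same numbers $f_{n,i}$ appear in the inequalities for different $i$.

Let $\ell_i=\liminf_nf_{n,i}$ and $b=\sum_{t=1}^j\beta^t$. As in Appendix B,
$$1-\rho\le(1-\beta)\ell_i-(1+\beta)b\,\ell_{i+1}+\xi/y_0\qquad(i<I).$$
All $\ell_i$ lie in $[0,1]$, so some $i<I$ has $\ell_i\le\ell_{i+1}+1/I$. For that $i$,
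$$1-\rho\le\max\{0,\ 1-\beta-(1+\beta)b\}+1/I+\xi/y_0.$$
Let $\eta\to0$ and $N\to\infty$, and then let $I,j\to\infty$. Since $b\to\beta/(1-\beta)$, we obtain
$$1-\rho\le\max\Big\{0,\frac{1-3\beta}{1-\beta}\Big\},$$
which is the claim. ∎

## Appendix D. Proof Of Theorem 4

Let $L\ge H$ be the largest integer with $\gamma:=\alpha^L>1/2$. Then $\gamma^2\le\alpha^{L+1}\le1/2$. Choose $K\ge2$ with $1+\gamma^K<2\gamma$, and let $c=1/2$.

The game has maximizer states $a_i$ and minimizer states $b_i$, with indices modulo $K$. Each action reaches its destination through its own path of $L-1$ forced zero-reward states.

| State | Action *straight* | Action *switch* |
|---|---|---|
| $a_i$ | reward $0$, to $a_{i-1}$ | reward $-c$, to $b_{i-1}$ |
| $b_i$ | reward $0$, to $b_{i-1}$ | reward $c$, to $a_{i-1}$ |

Since $T0=0$, we have $J^*=0$. Let $\pi_i$ switch at $a_i$ and $b_i$ and go straight elsewhere. Its value $V$ satisfies
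$$V(b_{i+t})=-V(a_{i+t})=\frac{c\gamma^t}{1+\gamma^K},\qquad0\le t<K.$$

At both $a_{l+1}$ and $b_{l+1}$, switching is strictly greedy for $V$ if $2\gamma V(b_l)>c$, and going straight is strictly greedy if $2\gamma V(b_l)<c$. The first case holds for $l=i$, because $2\gamma>1+\gamma^K$. The second holds for every other $l$, because $2\gamma^2\le1$. So $\pi_{i+1}$ is the unique greedy pair for $J^{\pi_i}$.

If the rule maps $\pi_i$ to $\pi_{i+1}$ for every $i$, it cycles and we are done. Otherwise, for some $i$, it chooses the non-greedy action at some decision state $s$.

Form a new game from $s$ and its two paths. Replace the two destinations by forced absorbing states with the same names and the same values as under $\pi_i$. When $s$ uses $\pi_i(s)$, its depth-$H$ view is unchanged, so the rule again chooses the non-greedy action. In the new game this action is strictly suboptimal, and there are only two pure pairs.

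If $\pi_i(s)$ is the suboptimal action, the rule keeps it forever. If $\pi_i(s)$ is the optimal action, the rule abandons it every time it is used. In both cases the iterates do not converge to the value of the new game. ∎

## Appendix E. Proof Of Theorem 5

Step 2 of Algorithm 2 is feasible because $Y_H(s)$ lies between the extreme entries of $A_{W_{H-1},s}$. We prove by induction that
$$\|V_k-J^*\|\le\epsilon_k,\qquad\|V_k-J^{\pi_k}\|\le\delta_k.\tag{9}$$
For $k=0$, this holds with any pair $\pi_0$. Assume (9) and drop the index $k$.

Since $\underline T\le T$ and $c\ge\epsilon$, the three medians give
$$W_h\le\max\{TW_{h-1},\ V-z_h\epsilon\},$$
and there is a symmetric lower bound. The proof of (5) yields $\|W_H-J^*\|\le\beta\epsilon$.

The operators $\underline T$ and $\overline T$ are $\alpha$-contractions. The endpoints of both windows move by at most $(1-\alpha)\alpha^{h-1}c$ at depth $h$, and $\|W_1-W_0\|\le(1-\alpha)c$. The proof of (6) yields
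$$\|W_H-W_{H-1}\|\le(1-\alpha)\alpha^{H-1}c.\tag{10}$$

We now show that the outer window is inactive at depth $H$. Since $\underline T\le T_\pi$,
$$Y_h\le\max\{V+z_h\epsilon,\ T_\pi W_{h-1}\},\qquad W_h\le\max\{Y_h,V\}.$$
Starting from $W_0\le J^\pi+\delta$, induction shows that $Y_h$ and $W_h$ are both at most $J^\pi+\delta+z_h\epsilon$. Hence
$$Y_H\le V+2\delta+z_H\epsilon=V+z_Hc.$$
The lower bound is symmetric, so $W_H=Y_H=T_{\pi'}W_{H-1}$.

By (10) and (1), $\|J^{\pi'}-W_{H-1}\|\le\alpha^{H-1}c$ and $\|J^{\pi'}-W_H\|\le\beta c$. Therefore
$$\|J^{\pi'}-J^*\|\le\beta(\epsilon+c),\qquad\|V'-J^{\pi'}\|\le\delta_{FV}\alpha^{m+H-1}c+\delta_{app}.$$
This proves (9) for $k+1$.

The condition $\kappa<1$ implies $\beta<1/2$, and so $1+2/(1-\beta)\le5$. Thus $c_0\le5/(1-\alpha)$ and
$$c_{k+1}\le2\beta c_k+5\delta_{k+1}=\kappa c_k+5\delta_{app}.$$
The first claim follows because $\epsilon_k\le c_k$.

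If $m=\infty$, then $\delta_k=\delta_{app}$ for $k\ge1$, and
$$\epsilon_{k+1}=2\beta\epsilon_k+\frac{1+\beta}{1-\beta}\,\delta_{app}\qquad(k\ge1).$$
Letting $k\to\infty$ gives the second claim. ∎
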